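# Critical mass and emergence of trust in a multi-rank population with equal-duty punishment

Claude

*Autonomous unpublished manuscript*

## Abstract

Punishing investors can protect trust once they are numerous, but they lose to free-riding investors while they are rare. We determine how far a hierarchy can lower this barrier in the well-mixed $N$-player trust game. Investors are divided into $L$ ranks of fixed size and imitate within their rank. We optimize over the rank sizes and over all rules in which the punishers of a group pay the same amount, whatever their ranks, and the fines total at most $\beta$ times their spending. Under replicator dynamics with no cap on spending, the infimum of the initial shares of punishers that lead to full trust is exactly $(1+\beta)^{-L}$. The supremum of the relative volume of the attraction domain is $\beta/(1+\beta)$ for one rank and $1-(1+\beta)^{-L^2/2+O(L\ln L)}$ for $L$ ranks. We then fix each punisher's budget at a level that can deter the trustees, and add mutation at a small rate $\varepsilon$ relative to this budget. A suitable hierarchy now brings the population close to full trust from every initial state. The sharp asymptotic threshold for this is an average of $1/(\beta\varepsilon)$ investors per group. For groups larger by a fixed factor, the least sufficient number of ranks is $\log_{1+\beta}(1/\varepsilon)+O(1)$. In sufficiently large groups, the mechanism survives when a fraction of imitation events below $\beta/(1+\beta)$ ignores rank. Above this fraction, no hierarchy works.

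## 1. Introduction

An exchange in which the first mover cannot enforce repayment depends on trust. The trust game isolates this situation [2], and its evolutionary versions ask when trust can last. For example, Abbass *et al.* formulated an $N$-player version and found that untrustworthy individuals spread under replicator dynamics [3]. Lim and Masuda studied a version with separate populations of investors and trustees [4]. Sun *et al.* considered a hierarchical population, meaning one whose classes have fixed sizes and learn only internally [1]. Their punishing investors divide fixed budgets among untrustworthy trustees and among investors who do not punish. They showed that punishing investors and trustworthy trustees can then coexist stably.

This explains how trust is maintained, but not how it begins. In [1], the state without punishers or trustworthy trustees is stable for all parameter values. Moreover, the computed attraction domain of trust stops growing as punishment becomes stronger. In public goods games, similar barriers have been overcome by adding voluntary participation [5], coordinated punishment in repeated interactions [6], or spatial structure [7]. We ask whether the hierarchy itself can overcome the barrier, and how well the best punishment rule can do.

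The idea of dealing with offenders in a fixed order is not ours. Kleiman and Kilmer [8] and Kapon *et al.* [9] developed it for an authority with limited capacity. The closest work is that of Johnson [10], whose simulations show that ordered peer punishment can start a cascade of cooperation among players who respond individually to threats. He noted that converts add to the punishing capacity, and he raised the question of optimal targeting rules. More recently, Feng *et al.* analyzed replicator dynamics for two classes that punish each other [11]. To our knowledge, no optimum over hierarchies and rules is known when costly punishing must itself spread by imitation.

Here we find this optimum for *equal-duty* rules, under which the punishers of a group pay the same amount regardless of their ranks. If one unit of spending buys at most $\beta$ units of fine and spending is not capped, each rank divides the critical mass of punishers by exactly $1+\beta$. For a fixed budget that can deter the trustees, and for rare mutation, we find the group size and the number of ranks needed for trust to emerge from a population with no punishers. We also find how much imitation across ranks the mechanism tolerates in large groups. The results hold for every $\beta>0$, including the value $\beta=1$ of [1].

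Section 2 defines the model, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendices.

## 2. Model

We use the game of [1] with unit stake. An infinite well-mixed population contains a fraction $\alpha\in(0,1)$ of investors and a fraction $1-\alpha$ of trustees. Groups of $N\ge3$ players are sampled at random, and we write $n=N-1$. The stakes of the investors are divided equally among the trustees of the group. A trustworthy trustee ($T$) returns $R_T$ times her share and keeps the same amount. An untrustworthy trustee ($U$) returns nothing and keeps $(1+r)R_T$ times her share. Here $R_T>1$ and $0<r<1$. Her expected gain from being untrustworthy is [1]

$$D=\alpha rR_T\,\frac{1-\alpha^{n}}{1-\alpha}.\tag{1}$$

An investor is either punishing ($P$) or normal ($M$). Both earn the same before punishment. We call $M$ and $U$ players *offenders*.

A *hierarchy* divides the investors into $L$ ranks with fixed sizes $a_1,\dots,a_L>0$ that sum to $\alpha$. Ranks are visible labels with no effect on the trust game. The trustees form class $0$, with $a_0=1-\alpha$. Let $y_k$ be the fraction of the population made up of offenders of class $k$. Put $x_k=a_k-y_k$, $p_k=x_k/a_k$, and

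$$A_k=\sum_{j=1}^k a_j,\qquad Y_k=\sum_{j=1}^k y_j,\qquad Y=Y_L,\qquad X=\alpha-Y.$$

Thus $X$ is the total fraction of punishers.

A *punishment rule* assigns to each group composition an amount $s\ge0$, paid by every punisher in the group, and a nonnegative fine for each offender. Offenders of the same class receive the same fine. Throughout the paper, rules satisfy two conditions.

* **Equal duty.** The amount $s$ may depend on the numbers of punishers, of trustworthy trustees, and of offenders of each class. It does not depend on the ranks of the punishers.
* **Effectiveness $\beta$.** The fines in a group total at most $\beta$ times the spending in that group.

The model of [1] is an example with $L=1$ and $\beta=1$. Asymmetrical budgets, fines per offender, and quorum rules are also included.

By equal duty, punishers of all ranks have the same expected cost $c$. Let $F_k$ be the expected fine of an offender of class $k$. Players imitate within their class and, as in exploration dynamics [12], switch strategy spontaneously at rate $\mu\ge0$. The state $p\in[0,1]^{L+1}$ therefore obeys

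$$\begin{aligned}\dot p_k&=p_k(1-p_k)(F_k-c)+\mu(1-2p_k),\qquad 1\le k\le L,\\ \dot p_0&=p_0(1-p_0)(F_0-D)+\mu(1-2p_0).\end{aligned}\tag{2}$$

The right-hand sides are polynomials. Following [1], we write $M+U$ for $p=(0,\dots,0)$ and $P+T$ for the state of full trust, $p=(1,\dots,1)$.

A rule has *fixed budget* $\lambda$ if $s=\lambda$ whenever the group contains a trustee and an offender, and $s=0$ otherwise. The *priority rule* is the following fixed-budget rule. The whole available fine, $\beta\lambda$ per punisher, is shared by the normal investors whose rank index is the smallest among the normal investors present. If no normal investor is present, it is shared by the untrustworthy trustees.

Let $q(m)=1-(1-m)^n$ be the probability that a type of frequency $m$ occurs among $n$ co-players.

**Lemma 1.** *Every rule satisfies*

$$\sum_{k=0}^L y_kF_k\le\beta cX.\tag{3}$$

*Every rule with fixed budget $\lambda$ satisfies*

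$$y_kF_k\le\beta\lambda Xq(y_k),\qquad \max\{1-\alpha^n-(1-Y)^n,\ (1-\alpha)Y\}\le \frac c\lambda\le1.\tag{4}$$

*The priority rule satisfies, for $1\le k\le L$,*

$$\sum_{j=1}^k y_jF_j\ge(1-\alpha^{n-1})\beta\lambda Xq(Y_k),\qquad \sum_{j=0}^L y_jF_j\ge\beta\lambda Xq(y_0).\tag{5}$$

The proof is in Appendix A.

## 3. Results

### 3.1. Critical mass of punishing investors

We first take $\mu=0$ and put no cap on spending. For $\rho>1$, the *geometric hierarchy* with ratio $\rho$ is given by $A_k=\alpha\rho^{k-L}$ for $1\le k\le L$.

**Theorem 1.** *Let $\mu=0$, $N\ge3$, $\beta>0$, and $L\ge1$.*

1. *For every hierarchy with $L$ ranks and every rule, all solutions satisfy $X(t)\le(1+\beta)^LX(0)$ for $t\ge0$.*
2. *If $1<\rho<1+\beta$, the geometric hierarchy has a rule under which every interior initial state with $p_1(0)\ge1/\rho$ converges to $P+T$.*

*Consequently, over all hierarchies with $L$ ranks, all rules, and all solutions converging to $P+T$,*

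$$\inf\frac{X(0)}{\alpha}=(1+\beta)^{-L}.$$

The proof is in Appendices B.1 and B.2. The optimum does not depend on the group size, the fraction of investors, or the temptation. To approach it, we place almost all initial punishers in the first rank and use fines that decrease steeply with the rank index. For $\beta=1$, one rank requires half of the investors to punish from the start, whereas ten ranks can succeed with less than $0.1\%$.

### 3.2. Attraction domain of the coexistence state

For $\mu=0$, consider the volume of the set of initial states in $[0,1]^{L+1}$ that converge to $P+T$. Let $V_L$ be its supremum over all hierarchies with $L$ ranks and all rules.

**Theorem 2.** *We have $V_1=\beta/(1+\beta)$ and, for $L\ge2$,*

$$1-V_L=(1+\beta)^{-L^2/2+O(L\ln L)},$$

*where the implied constant depends only on $\beta$.*

The proof is in Appendix B.3. In the setting of [1], no punishment intensity, fraction of investors, or asymmetry between the budgets can extend the attraction domain beyond half of the state space. Additional ranks remove this ceiling.

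### 3.3. Emergence of trust under a fixed budget

We now fix the budget $\lambda$ and no longer choose the initial punishers. They are supplied by mutation, which keeps a share of about $\varepsilon=\mu/\lambda$ of punishers in an unpunished rank.

We say that *trust emerges* if every solution satisfies $Y+y_0\le\varepsilon^{1/3}$ at all sufficiently large times. Let $L^*$ be the least number of ranks for which some hierarchy and some fixed-budget rule make trust emerge. We put $L^*=\infty$ if there is none.

A scalar recursion controls $L^*$. Define

$$\varphi(0)=\frac1n,\qquad \varphi(m)=\frac{m}{q(m)}\quad(0<m\le1),\qquad \varphi(m)=m\quad(m\ge1).$$

This function is continuous and strictly increasing. Let $h(v)=\varphi^{-1}(v)$ for $v\ge1/n$, and $h(v)=0$ otherwise. For $b>0$ set

$$B_0=0,\qquad B_k=B_{k-1}+h\big(b(B_{k-1}+\alpha\varepsilon)\big),\qquad \ell(b)=\min\{k:B_k\ge\alpha\}.\tag{6}$$

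The increment is the limiting size of a rank that the converts and the mutants can deter together at effectiveness $b$. The number $\ell(b)$ is finite exactly when $bn\alpha\varepsilon>1$.

**Theorem 3.** *Fix $\alpha,\beta,\lambda,r,R_T$ with $\beta\lambda>rR_T$. There are $\varepsilon_0,C>0$, depending only on these parameters, such that the following holds for all $0<\varepsilon\le\varepsilon_0$, $N\ge3$, and $\varepsilon^{1/3}\le\delta\le1/2$.*

*Case (1): Let $b=(1-\delta)\beta$, and suppose that $L=\ell(b)$ is finite. Under the priority rule on the hierarchy $A_k=\min\{B_k,\alpha\}$, every solution satisfies*

$$Y+y_0\le\varepsilon^{1/3}\qquad\text{for all }t\ge t_*:=CL\delta^{-1}\ln^2(1/\varepsilon).$$

*Case (2): Let $b=(1+\delta)\beta$ and $L<\ell(b)$. For every hierarchy with $L$ ranks and every rule with fixed budget $\lambda$, the solution starting at $M+U$ satisfies*

$$X(t)\le\bar X:=\min\Big\{B_{L-1},\frac{\alpha}{1+\beta}\Big\}+\varepsilon^{1/3}\qquad\text{for all }t\ge0.$$

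*If $\bar X\le\alpha rR_T/(2\beta\lambda)$, this solution also satisfies $p_0(t)\le\sqrt\varepsilon$ for all $t\ge0$.*

*In particular, $\ell((1+\delta)\beta)\le L^*\le\ell((1-\delta)\beta)$.*

The proof is in Appendices C.1 and C.2. The priority rule is thus optimal among fixed-budget rules, up to a vanishing relative change in $\beta$. Estimating the recursion gives explicit thresholds.

**Corollary 1.** *Under the assumptions of Theorem 3, put $\nu=\beta(N-1)\alpha\varepsilon$, fix $\theta>0$, and let $\varepsilon\to0$. If $\nu\le1-\theta$, then eventually $L^*=\infty$. If $\nu\ge1+\theta$, then*

$$-o(1)\ \le\ L^*-\log_{1+\beta}\frac1\varepsilon\ \le\ 1+\log_{1+\beta}\frac{\nu}{\nu-1}+o(1).$$

The constructive part also applies to the two separate budgets of [1].

**Corollary 2.** *Let $\beta=1$ and $\lambda>rR_T$. Let each punisher spend $\lambda$ on normal investors and $\lambda$ on untrustworthy trustees as in [1], but direct the first budget by priority. Fix $\theta>0$. If $\varepsilon$ is small and $(N-1)\alpha\varepsilon\ge4(1+\theta)$, then trust emerges in a hierarchy with $\log_{3/2}(1/\varepsilon)+O(1)$ ranks.*

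Both corollaries are proved in Appendix C.3. In Corollary 2, a punisher pays exactly what she pays in [1], in every group. Global attraction is obtained only by changing who is fined and whom the investors imitate.

Theorem 3 also has a consequence for finite populations. Take $Z$ players, with $a_kZ+O(1)$ of them in class $k$, and compute expected payoffs by sampling groups without replacement. Each player mutates at rate $\mu$. If the other strategy earns more in her class, she also adopts it at a rate equal to its share in the class times its payoff advantage [13].

**Corollary 3.** *Fix all parameters, the hierarchy, and the rule in either case of Theorem 3. There is $\kappa>0$ such that, for large $Z$, the following holds with probability at least $1-e^{-\kappa Z}$.*

* *In Case (1), from any initial state, $Y+y_0\le2\varepsilon^{1/3}$ throughout $[t_*,e^{\kappa Z}]$.*
* *In Case (2), from $M+U$, $X\le\bar X+\varepsilon^{1/3}$ throughout $[0,e^{\kappa Z}]$.*

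The proof is in Appendix C.4. With enough ranks, the waiting time for trust stays bounded as the population grows. With too few, it is at least exponential in $Z$.

### 3.4. Impact of imitation across ranks

Finally, suppose that an investor picks her role model from all investors with probability $\xi$, and from her own rank otherwise. She keeps her rank when she copies a strategy. With $[v]_+=\max\{v,0\}$, the investor equations become

$$\begin{aligned}\dot p_k={}&(1-\xi)p_k(1-p_k)(F_k-c)+\mu(1-2p_k)\\&+\frac\xi\alpha\Big((1-p_k)X[F_k-c]_+-p_k\sum_{j=1}^Ly_j[c-F_j]_+\Big).\end{aligned}\tag{7}$$

The trustee equation is unchanged.

**Theorem 4.** *Fix $\xi\in[0,1]$ and $\alpha,\beta,\lambda,r,R_T$ with $\beta\lambda>rR_T$. There is $C>0$ such that the following holds for all sufficiently small $\varepsilon>0$.*

*Case (1): If $\xi<\beta/(1+\beta)$ and $N\ge\varepsilon^{-2}$, then trust emerges under the priority rule on a geometric hierarchy with at most $C\ln(1/\varepsilon)$ ranks.*

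*Case (2): If $\xi>\beta/(1+\beta)$, then for every $N\ge3$, every hierarchy, and every rule with fixed budget $\lambda$, the solution starting at $M+U$ satisfies $X(t)\le C\varepsilon$ for all $t\ge0$.*

The proof is in Appendix D. Ordered targeting is therefore not sufficient when punishment spreads by imitation. Learning must also be partly confined to ranks, since otherwise the first converts copy the unpunished free-riders of later ranks.

## 4. Conclusion

We have determined what a hierarchy can achieve under equal-duty peer punishment in the $N$-player trust game. The factor $1+\beta$ has a simple source. A mass $X$ of punishers can make free-riding unprofitable for a mass of at most $\beta X$ other investors. Each rank allows this step to be taken once, and geometric rank sizes use it as fully as we wish. With a sufficient fixed budget and large groups, rare mutants start the cascade, and logarithmically many ranks complete it.

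The assumptions delimit these conclusions. The impossibility results do not cover duties that depend on the punisher's rank, or fines paid to the punishers. Theorems 1 and 2 apply to small groups, but their constructions use large fines. With a fixed budget, large groups are necessary by Corollary 1. As in [1], investors always invest and punishers face no retaliation. We have also taken the ranks as given. Whether selection can produce a nearly geometric hierarchy remains open.

## Appendix A. Basic inequalities

### A.1. Proof of Lemma 1

View a group as $N$ independently filled seats. Summing over seats, the expected total fine on class $k$ is $Ny_kF_k$, and the expected total spending is $NcX$. The effectiveness condition gives (3).

Under a fixed budget, the total fine on class $k$ is at most $\beta\lambda$ per punisher, and it is zero unless an offender of that class is present. A given seat holds a punisher with probability $X$. The other seats contain such an offender with probability $q(y_k)$. This proves the first part of (4).

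A punisher pays at most $\lambda$, and she pays $\lambda$ if her co-players include a trustee and a normal investor. A union bound gives the first lower bound on $c$. Looking only at her first two co-players gives the second.

Under the priority rule, a punisher's whole fine goes to ranks $1,\dots,k$ whenever her co-players include a trustee and a normal investor of one of these ranks. Such an investor is present with probability $q(Y_k)$. Condition on the seat of the first one. The remaining $n-1$ seats are independent, and each holds a trustee with probability at least $1-\alpha$. This proves the first part of (5). The second part holds because an untrustworthy trustee is both a trustee and an offender. ∎

### A.2. An entropy inequality

We apply the usual relative entropy of replicator dynamics [14] to initial segments of the hierarchy:

$$E_k=\sum_{j=1}^k a_j\ln\frac1{p_j}\ \ge0.$$

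By (2), $a_j\dot p_j/p_j=y_j(F_j-c)+\mu a_j(1/p_j-2)$. Hence

$$\dot E_k\le cY_k-\sum_{j=1}^ky_jF_j+\mu A_k.\tag{8}$$

For $0<p\le1$, the inequalities $p\ln(1/p)\le1-p\le\ln(1/p)$ give

$$1-p\le\ln\frac1p\le(1-p)\Big(1+\ln\frac1p\Big).\tag{9}$$

### A.3. Properties of $\varphi$

For $0\le m<1$,

$$\varphi(m)=\Big(\sum_{i=0}^{n-1}(1-m)^i\Big)^{-1},\qquad \varphi(m)-m=\Big(\sum_{i=1}^{n}(1-m)^{-i}\Big)^{-1}.$$

Thus $\varphi$ increases strictly, while $\varphi(m)-m$ decreases from $1/n$ to $0$. For $m,d,v\ge0$ it follows that

$$\varphi(m+d)\le\varphi(m)+d,\qquad m\le\varphi(m)\le m+\frac1n,\qquad v-\frac1n\le h(v)\le v.\tag{10}$$

Since $q$ is increasing, $p_k\le\eta<1$ implies $\varphi(y_k)\ge(1-\eta)\varphi(a_k)$. Finally, (1) reads $D=\alpha rR_T/\varphi(a_0)$, and $\varphi(a_0)\le1$.

## Appendix B. Dynamics without mutation

### B.1. Proof of Theorem 1, part 1

By (3), for $1\le k\le L$,

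$$y_k>\beta X\quad\Longrightarrow\quad F_k\le c\quad\Longrightarrow\quad\dot x_k\le0.\tag{11}$$

Start with $I=\emptyset$ and $S=X(0)$. While some rank $k\notin I$ has $y_k(0)\le\beta S$, add $k$ to $I$ and add $y_k(0)$ to $S$. Each step multiplies $S$ by at most $1+\beta$. When the procedure stops,

$$S=\sum_{k\in I}a_k+\sum_{k\notin I}x_k(0)\le(1+\beta)^LX(0),\qquad y_k(0)>\beta S\quad(k\notin I).$$

The solution starts in the relatively open set where $y_k>\beta X$ for all ranks $k\notin I$. While it remains there, (11) gives $x_k(t)\le x_k(0)$ for these ranks. Hence $X(t)\le S$ and

$$y_k(t)-\beta X(t)\ge y_k(0)-\beta S>0.$$

The solution therefore never leaves this set, and $X(t)\le S$ for all $t\ge0$. ∎

### B.2. Proof of Theorem 1, part 2

Take the geometric hierarchy, and choose

$$w_0>\frac{D}{\beta\alpha},\qquad \omega>\frac{\rho}{a_1\min\{1+\beta-\rho,\ \rho-1\}},\qquad w_k=w_0\,\omega^{L+1-k}\quad(1\le k\le L).$$

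In a group containing a trustee, let each punisher pay $w_k/(n(1-\alpha^{n-1}))$ for each normal investor of rank $k$, and $w_0/n$ for each untrustworthy trustee. Each offender is fined $\beta$ times the total paid on her account. Nothing is paid in other groups. This is a rule in the sense of Section 2, and

$$c=\sum_{k=0}^Lw_ky_k,\qquad F_k=\beta w_kX.$$

Put $W_k=\sum_{j=1}^kw_jy_j$. Since $\omega>1$, we have $W_k\ge w_kY_k$ and $c\le W_k+w_k/\omega$.

*The first rank.* Whenever $p_1\ge1/\rho$,

$$F_1-c\ge w_1\Big(\beta x_1-y_1-\frac1\omega\Big)\ge w_1\Big(\frac{a_1(1+\beta-\rho)}{\rho}-\frac1\omega\Big)>0.$$

Thus $p_1$ increases to $1$.

*The other ranks.* Suppose $k\ge2$ and $Y_{k-1}\to0$. By (8),

$$\dot E_k\le-W_k\Big(\beta X-Y_k-\frac1\omega\Big).$$

Moreover,

$$\liminf_{t\to\infty}(\beta X-Y_k)\ge\beta A_{k-1}-a_k=(1+\beta-\rho)A_{k-1}>\frac1\omega.$$

Hence $\dot E_k\le-\gamma Y_k$ at large times, for some $\gamma>0$. The solution is interior, so $E_k$ is finite and $Y_k$ is integrable. Since $\dot Y_k$ is bounded, $Y_k\to0$. By induction, $X\to\alpha$.

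*The trustees.* Now $F_0-D\to\beta w_0\alpha-D>0$, so $p_0\to1$.

We may take $x_1(0)=a_1/\rho=\alpha\rho^{-L}$, with $x_2(0),\dots,x_L(0)$ arbitrarily small. Letting $\rho\uparrow1+\beta$ and using part 1 gives the stated infimum. ∎

### B.3. Proof of Theorem 2

For $L=1$, Theorem 1 shows that $p_1(0)\ge1/(1+\beta)$ is necessary. It also shows that, for any $\rho\in(1,1+\beta)$, the condition $p_1(0)\ge1/\rho$ can be made sufficient in the interior. Thus $V_1=\beta/(1+\beta)$. Now let $L\ge2$.

*Lower bound on $1-V_L$.* Take any hierarchy and rule, and relabel the ranks so that $a_1\le\dots\le a_L$. Put $g_i=a_i-\beta A_{i-1}$. Then

$$A_k=\sum_{i=1}^kg_i(1+\beta)^{k-i}.$$

Choose $j$ to maximize $g_j(1+\beta)^{-j}$. Since $g_1>0$, we have $g_j>0$, and $a_k\le A_k\le Lg_j(1+\beta)^{k-j}$ for all $k$.

Let $X'=\sum_{k\ge j}x_k$. If $(1+\beta)X'<g_j$, then for every $k\ge j$,

$$y_k-\beta X\ge a_j-X'-\beta(A_{j-1}+X')>0.$$

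By (11), $X'$ cannot increase. It stays below $g_j\le a_j$, so the solution does not converge to $P+T$. The condition on $X'$ holds whenever $p_k<L^{-2}(1+\beta)^{-(k-j+1)}$ for all $k\ge j$. Therefore

$$1-V_L\ge L^{-2L}(1+\beta)^{-L(L+1)/2}.$$

*Upper bound on $1-V_L$.* Use the hierarchy and rule of Appendix B.2. An interior solution that does not converge to $P+T$ has $p_1<1/\rho$ forever. Then $y_1\ge a_1(1-1/\rho)\ge1/\omega$, and so $c\le2w_1y_1$.

The new time $\tau=\int_0^tw_1y_1\,dt$ tends to infinity. From $\dot X\ge-cX$ and (8),

$$X\ge X(0)e^{-2\tau},\qquad \frac{dE_1}{d\tau}\le2a_1-\beta X(0)e^{-2\tau}.$$

Integrate up to $\tau=1/2$. Since $E_1\ge0$ and $(1-e^{-1})/2>1/4$, we obtain

$$\beta X(0)<4a_1\Big(1+\ln\frac1{p_1(0)}\Big).$$

For $k\ge2$, we have $a_kp_k(0)\le X(0)$ and $a_k=a_1(\rho-1)\rho^{k-2}$. Also,

$$\int_0^1\Big(1+\ln\frac1p\Big)^{L-1}dp\le e\,(L-1)!.$$

Integrating over $p_2(0),\dots,p_L(0)$ and then over $p_1(0)$ gives

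$$1-V_L\le e\,(L-1)!\Big(\frac4{\beta(\rho-1)}\Big)^{L-1}\rho^{-(L-1)(L-2)/2}.$$

The choice $\rho=(1+\beta)^{1-1/L}$ completes the proof. ∎

## Appendix C. Dynamics with a fixed budget

In Appendices C.1, C.2, and D, we divide all payoffs by $\lambda$ and rescale time. The budget becomes $1$, the mutation rate becomes $\varepsilon$, and

$$D=\frac{\alpha d}{\varphi(a_0)},\qquad\text{where }d=\frac{rR_T}{\lambda}<\beta.$$

Put $\eta=\sqrt\varepsilon$ and $\Lambda=1+2\ln(1/\varepsilon)$. We take $\varepsilon$ small in terms of the fixed parameters only. Since $\eta/\delta\le\varepsilon^{1/6}$, the estimates below are uniform in $\delta$, as well as in $N$ and $L$.

### C.1. Proof of Theorem 3, Case (1)

Finiteness of $L$ implies $n>1/(\beta\alpha\varepsilon)$, so $\alpha^{n-1}\le\eta$.

*Step 1: the supply of mutants.* For $k\ge1$, we have $\dot p_k\ge\varepsilon-(1+2\varepsilon)p_k$. Hence, for $t\ge t_0:=\ln(1/\varepsilon)$,

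$$p_k\ge\frac{\varepsilon(1-\varepsilon)}{1+2\varepsilon}\ge\varepsilon(1-3\varepsilon).\tag{12}$$

Similarly, $\dot p_0\ge\varepsilon-(2+\beta/(1-\alpha))p_0$ gives $p_0\ge\varepsilon^2$ for $t\ge t_0$. By (9), from then on

$$y_k\le a_k\ln\frac1{p_k}\le\Lambda y_k\qquad(0\le k\le L).\tag{13}$$

*Step 2: the cascade.* Let

$$t_k=t_0+k\,\frac{2\Lambda}{\delta}\ln\frac{2\Lambda}{\eta}.$$

We show by induction that $Y_k\le\eta A_k$ for all $t\ge t_k$. For $k=0$, both sides are empty sums.

Assume the claim for $k-1$, put $S=A_{k-1}+\alpha\varepsilon$, and let $t\ge t_{k-1}$. By (12),

$$X\ge(1-\eta)A_{k-1}+\varepsilon(1-3\varepsilon)(\alpha-A_{k-1})\ge(1-2\eta)S.$$

The definition of the hierarchy gives $\varphi(a_k)\le(1-\delta)\beta S$. Since $Y_k\le a_k+\eta A_{k-1}$, (10) yields

$$\varphi(Y_k)\le\big((1-\delta)\beta+\eta\big)S.$$

Using (5) and $q(Y_k)=Y_k/\varphi(Y_k)$, we find

$$\sum_{j=1}^ky_jF_j\ge\frac{1-3\eta}{1-\delta+\eta/\beta}\,Y_k\ge\Big(1+\frac\delta2\Big)Y_k.$$

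Together with (8), (13), and $c\le1$, this gives

$$\dot E_k\le-\frac{\delta}{2\Lambda}E_k+\varepsilon A_k.$$

Since $E_k(t_{k-1})\le\Lambda A_k$, we conclude for $t\ge t_k$ that

$$Y_k\le E_k\le\Big(\frac\eta2+\frac{2\Lambda\varepsilon}\delta\Big)A_k\le\eta A_k.$$

The last step uses $\varepsilon/\delta\le\varepsilon^{2/3}$. This completes the induction.

*Step 3: the trustees.* For $t\ge t_L$, we have $Y\le\eta\alpha$ and $X\ge(1-\eta)\alpha$. Put $E=E_L+a_0\ln(1/p_0)$. The computation leading to (8) gives

$$\dot E\le Dy_0-\sum_{k=0}^Ly_kF_k+Y+\varepsilon.$$

By (5) and $q(y_0)\ge y_0/\varphi(a_0)$,

$$\sum_{k=0}^Ly_kF_k-Dy_0\ge\frac{\alpha((1-\eta)\beta-d)}{\varphi(a_0)}\,y_0\ge\gamma y_0,\qquad \gamma:=\frac{\alpha(\beta-d)}2.\tag{14}$$

Using (13), we obtain $\dot E\le-(\gamma/\Lambda)E+(2+\gamma)\eta$. Thus

$$Y+y_0\le E\le\Lambda e^{-\gamma(t-t_L)/\Lambda}+\frac{(2+\gamma)\Lambda\eta}{\gamma}.$$

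The right-hand side is at most $\varepsilon^{1/3}$ once $t-t_L\ge\Lambda^2/\gamma$. Finally, $t_L+\Lambda^2/\gamma=O(L\Lambda^2/\delta)$, as required. ∎

### C.2. Proof of Theorem 3, Case (2)

We construct a compact set $K\subset[0,1]^{L+1}$ that contains $M+U$ and on which $X\le\bar X$. It is defined by finitely many linear upper bounds. We check that whenever one of these bounds is attained at a point of $K$, the bounded quantity has a strictly negative derivative. This makes $K$ positively invariant.

*Small groups: $n\le\varepsilon^{-1/2}$.* Let $K=\{p:p_k\le\varepsilon^{2/3}\text{ for }1\le k\le L\}$. On $K$, (4) gives

$$F_k\le\beta nX\le\beta\varepsilon^{1/6}\quad(k\ge1),\qquad c\ge\frac{\alpha(1-\alpha)}2.$$

At $p_k=\varepsilon^{2/3}$, it follows that $\dot p_k\le-\alpha(1-\alpha)\varepsilon^{2/3}/8+\varepsilon<0$. Also, $X\le\varepsilon^{2/3}\le\bar X$ on $K$.

*Large groups: $n>\varepsilon^{-1/2}$.* Relabel the ranks so that $a_1\le\dots\le a_L$. If $a_k\le h(b(A_{k-1}+\alpha\varepsilon))$ held for every $k$, induction would give $\alpha=A_L\le B_L$. This contradicts $L<\ell(b)$. Let $j$ be the first index at which the inequality fails, and put $A=A_{j-1}$ and $S=A+\alpha\varepsilon$. Then

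$$A\le B_{j-1}\le B_{L-1},\qquad \varphi(a_k)>(1+\delta)\beta S\quad(k\ge j).$$

By (10), $\alpha-A\ge a_j>\beta A-\eta$. Hence $A\le(\alpha+\eta)/(1+\beta)$.

Set $\eta'=3(1+\beta)\eta$ and $X'=\sum_{k\ge j}x_k$, and define

$$K=\{p:\ p_k\le\eta\text{ for }k\ge j,\quad X'\le\alpha\varepsilon+\eta'S\}.$$

On $K$, we have $X\le(1+\eta')S=A+O(\eta)\le\bar X$. We also have

$$Y\ge(1-\eta)(\alpha-A)\ge\frac{\alpha\beta}{2(1+\beta)}.$$

Since $n>\varepsilon^{-1/2}$, (4) then gives $c\ge1-\eta$. For $k\ge j$, it also gives

$$F_k\le\frac{\beta X}{\varphi(y_k)}\le\frac{1+\eta'}{(1-\eta)(1+\delta)}\le1-\frac\delta2.$$

At $p_k=\eta$, we therefore have

$$\dot p_k\le-\eta(1-\eta)\Big(\frac\delta2-\eta\Big)+\varepsilon<0,$$

because $\eta\delta\ge\varepsilon^{5/6}$.

For the remaining bound, write $\dot x_k=p_ky_kF_k-c(1-p_k)x_k+\varepsilon(y_k-x_k)$ and sum over $k\ge j$. At $X'=\alpha\varepsilon+\eta'S$, we use (3), $X\le2S$, and $\alpha\varepsilon\le S$ to obtain

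$$\dot X'\le\eta\beta X-(1-2\eta)X'+\alpha\varepsilon\le\big(2(1+\beta)\eta-(1-2\eta)\eta'\big)S<0.$$

Thus $K$ is positively invariant.

*The trustees.* Suppose that $\bar X\le\alpha d/(2\beta)$. At points of $K$ with $p_0=\eta$, (4) gives

$$F_0\le\frac{\beta\bar X}{(1-\eta)\varphi(a_0)}\le\frac{2D}3.$$

Since $D\ge\alpha d$, we have $\dot p_0\le-\eta(1-\eta)\alpha d/3+\varepsilon<0$ there. Hence $p_0\le\eta$ forever.

Finally, $X\le\bar X$ implies $Y\ge\alpha\beta/(1+\beta)-\varepsilon^{1/3}>\varepsilon^{1/3}$. Trust does not emerge, which proves the lower bound on $L^*$. ∎

### C.3. Proofs of Corollaries 1 and 2

Take $\delta=\varepsilon^{1/3}$. If $\nu\le1-\theta$, then eventually $(1+\delta)\nu\le1$, and so $\ell((1+\delta)\beta)=\infty$.

For the other case, (6) and (10) give

$$\alpha\varepsilon\Big(1-\frac{\beta}{b\nu}\Big)\big((1+b)^k-1\big)\le B_k\le\alpha\varepsilon\big((1+b)^k-1\big).$$

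When $b\nu>\beta$, it follows that

$$\log_{1+b}\frac1\varepsilon\le\ell(b)\le1+\log_{1+b}\Big(1+\frac{b\nu}{\varepsilon(b\nu-\beta)}\Big).$$

Substitute $b=(1\pm\delta)\beta$ and use $\delta\ln(1/\varepsilon)\to0$. This proves Corollary 1.

Appendix C.1 uses only (5), $c\le\lambda$, and nonnegativity of the fines. The rule of Corollary 2 satisfies (5) with $\beta=1$, by the argument of Appendix A.1, and it has $c\le2\lambda$. The proof therefore applies with budget $2\lambda$ and effectiveness $1/2$. This replaces $\varepsilon$ by $\varepsilon/2$ and $\nu$ by $n\alpha\varepsilon/4$. The upper bound on $\ell$ now gives Corollary 2. ∎

### C.4. Proof of Corollary 3

We use the following standard estimate [15, Section 4]. Suppose that a Markov jump process on a cube has jumps of size $O(1/Z)$, total jump rate $O(Z)$, and drift within $O(1/Z)$ of a Lipschitz vector field that leaves the cube invariant. For any $\tau,\zeta>0$, there is $\kappa'>0$ with the following property. For large $Z$ and every initial state, the process stays within $\zeta$ of the solution with that initial state throughout $[0,\tau]$, except with probability at most $e^{-\kappa'Z}$.

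Our process satisfies these hypotheses for the field (2), since sampling without replacement changes the expected payoffs by $O(1/Z)$. We use the maximum norm.

In Case (1), take $\zeta=\varepsilon^{1/3}$ and apply the estimate on each interval $[it_*,(i+2)t_*]$. Theorem 3 gives the required bound on the second half of the interval, whatever the state at its start.

In Case (2), take the set $K$ of Appendix C.2. Along solutions starting in $K$, its defining inequalities are strict at all positive times. Indeed, equality together with a negative derivative would imply a violation just before. The time-one image of $K$ is compact, so its $\zeta$-neighborhood in the cube lies in $K$ for some $0<\zeta\le\varepsilon^{1/3}$. Apply the estimate on each interval $[i,i+1]$. Unless it fails, the process lies in $K$ at integer times and within $\zeta$ of $K$ in between.

In both cases, the Markov property and a union bound over $O(e^{\kappa Z})$ intervals finish the proof with $\kappa=\kappa'/3$. ∎

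## Appendix D. Imitation across ranks

Put $\sigma=(1-\xi)\beta-\xi$. The two cases of Theorem 4 are $\sigma>0$ and $\sigma<0$.

### D.1. For $\xi<\beta/(1+\beta)$

Take the geometric hierarchy with $\rho=1+\sigma/2$, and the least $L$ for which $A_1\le(1-\xi)\beta\alpha\varepsilon/4$. Then $L=O(\ln(1/\varepsilon))$, and $A_1$ is at least a constant multiple of $\varepsilon$. Again $\alpha^{n-1}\le\eta$.

Equation (7) still gives $\dot p_k\ge\varepsilon-(1+2\varepsilon)p_k$, so (12) and (13) hold for $t\ge t_0$. In place of (8), we have

$$\dot E_k\le(1-\xi)\Big(Y_k-\sum_{j=1}^ky_jF_j\Big)+\Big(\frac{\xi Y}\alpha+\varepsilon\Big)A_k.\tag{15}$$

We show by induction that $E_k\le\eta A_k$ at all large times. Consider a time $t\ge t_0$ at which $E_k\ge\eta A_k$. Then $Y_k\ge\eta A_1/\Lambda$, and $N\ge\varepsilon^{-2}$ gives $q(Y_k)\ge1-\eta$. By (5),

$$\sum_{j=1}^ky_jF_j\ge(1-\eta)^2\beta X.$$

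For $k=1$, we have $X\ge\alpha\varepsilon/2$, so (15) gives

$$\dot E_1\le\big(1+\varepsilon-2(1-\eta)^2\big)A_1\le-\frac{A_1}2.$$

For $k\ge2$ and large $t$, the induction hypothesis gives $X\ge(1-\eta)A_{k-1}$ and $Y_k\le(\rho-1+\eta)A_{k-1}$. Hence

$$\frac{\dot E_k}{A_{k-1}}\le(1-\xi)(\rho-1-\beta)+\xi\rho+O(\eta)=-\frac\sigma2+O(\eta)\le-\frac\sigma4.$$

In either case, $E_k$ falls to $\eta A_k$ or below in finite time and cannot exceed it afterwards. This completes the induction, so eventually $Y\le\eta\alpha$.

Now put $E=E_L/(1-\xi)+a_0\ln(1/p_0)$. By (15) and (14), $\dot E\le-\gamma y_0+O(\eta)$ at large times. By (13),

$$Y+y_0\le E\le\frac{\Lambda(Y+y_0)}{1-\xi}.$$

Thus $\dot E\le-\gamma(1-\xi)E/\Lambda+O(\eta)$, and $\limsup_{t\to\infty}(Y+y_0)=O(\Lambda\eta)<\varepsilon^{1/3}$. ∎

### D.2. For $\xi>\beta/(1+\beta)$

Multiplying (7) by $a_k$ and summing gives

$$\dot X=(1-\xi)\sum_{k=1}^Lp_ky_k(F_k-c)+\frac{\xi X}\alpha\sum_{k=1}^Ly_k(F_k-c)+\varepsilon(Y-X).$$

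By (3) and $Y=\alpha-X$,

$$\dot X\le cX\Big(\sigma+\frac{\xi(1+\beta)X}\alpha\Big)+\alpha\varepsilon.$$

Let $C=5/((1-\alpha)|\sigma|)$. At $X=C\varepsilon$ and for small $\varepsilon$, the bracket is at most $-|\sigma|/2$, while (4) gives $c\ge\alpha(1-\alpha)/2$. Therefore $\dot X\le-\alpha\varepsilon/4<0$ there. The solution starting at $X=0$ never exceeds $C\varepsilon$. ∎

## References

[1] K. Sun, Y. Liu, X. Chen, A. Szolnoki, Evolution of trust in a hierarchical population with punishing investors, arXiv:2209.05179 (2022).

[2] J. Berg, J. Dickhaut, K. McCabe, Trust, reciprocity, and social history, Games Econ. Behav. 10 (1995) 122–142.

[3] H. Abbass, G. Greenwood, E. Petraki, The $N$-player trust game and its replicator dynamics, IEEE Trans. Evol. Comput. 20 (2016) 470–474.

[4] I. S. Lim, N. Masuda, To trust or not to trust: evolutionary dynamics of an asymmetric $N$-player trust game, arXiv:2305.01413 (2023).

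[5] C. Hauert, A. Traulsen, H. Brandt, M. A. Nowak, K. Sigmund, Via freedom to coercion: the emergence of costly punishment, Science 316 (2007) 1905–1907.

[6] R. Boyd, H. Gintis, S. Bowles, Coordinated punishment of defectors sustains cooperation and can proliferate when rare, Science 328 (2010) 617–620.

[7] D. Helbing, A. Szolnoki, M. Perc, G. Szabó, Evolutionary establishment of moral and double moral standards through spatial interactions, PLoS Comput. Biol. 6 (2010) e1000758.

[8] M. Kleiman, B. Kilmer, The dynamics of deterrence, Proc. Natl. Acad. Sci. USA 106 (2009) 14230–14235.

[9] S. Kapon, L. Del Carpio, S. Chassang, Using divide-and-conquer to improve tax collection, NBER Working Paper 30218 (2022).

[10] S. Johnson, Escaping the tragedy of the commons through targeted punishment, arXiv:1506.01508 (2015).

[11] S. Feng, G. Xu, Y. Chen, C. Wang, A. Szolnoki, Punishment in bipartite societies, arXiv:2602.07553 (2026).

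[12] A. Traulsen, C. Hauert, H. De Silva, M. A. Nowak, K. Sigmund, Exploration dynamics in evolutionary games, Proc. Natl. Acad. Sci. USA 106 (2009) 709–712.

[13] K. H. Schlag, Why imitate, and if so, how? A boundedly rational approach to multi-armed bandits, J. Econ. Theory 78 (1998) 130–156.

[14] J. Hofbauer, K. Sigmund, Evolutionary Games and Population Dynamics, Cambridge University Press, 1998.

[15] R. W. R. Darling, J. R. Norris, Differential equation approximations for Markov chains, Probab. Surv. 5 (2008) 37–79.
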